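\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{mdframed}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mat}{mat}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Benign Loss Landscapes in Tree Tensor Networks\\ Follow from One Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree tensor networks (TTNs) can represent targets that are hard to learn, yet Furman, W\"aldchen, Bei and Hodgkinson proved that their loss landscapes are conditionally benign: for a realizable target, a local minimum of the square loss has zero loss whenever it is minimum-norm. Their proof passes through an induction for full-rank networks, an alignment analysis, and two reductions to smaller networks. We give a proof of the same theorem in about one page, with none of these steps. We choose a minimal subtree whose tensors can be changed so that the output correlates with the residual. At each bond of this subtree, the model and the target give two singular matrices that differ in a single entry. The cofactor of that entry must vanish, and this supplies the unused bond direction needed for descent. The same argument shows that non-optimal critical points are rank-deficient, and it produces escape paths without geometric invariant theory.
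\end{abstract}

\section{Introduction}
\label{sec:intro}

When gradient descent fails on a non-convex problem, a bad local minimum is the first suspect. Tree tensor networks show that the suspicion can be misplaced. Furman, W\"aldchen, Bei and Hodgkinson \cite{FWBH} observed that TTNs represent parity functions, which are hard to learn. They then proved that no realizable target has a suboptimal local minimum among the \emph{minimum-norm} parameters, those of least norm for the tensor they represent \cite[Theorem~4.3]{FWBH}.

The descent mechanism behind this theorem is simple. If every bond of a subtree has an unused direction, one can switch on all of these directions together and add a new term to the output. The difficulty is to find a subtree with two properties at once: (A) its bonds all have unused directions, and (B) the new term can be made to correlate with the residual.

The proof in \cite{FWBH} secures (A) by taking a maximal connected set of rank-deficient bonds, and most of its length goes to proving (B). We work in the opposite order. The whole tree satisfies (B), so we may take a \emph{minimal} subtree satisfying (B). Minimality then gives (A), through one determinant identity. The argument needs no gauge changes, no modified network or target, and no first-order optimality conditions. Table~\ref{tab:comparison} compares the two proofs.

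\begin{table}[t]
\centering
\small
\begin{tabular}{@{}ll@{}}
\toprule
Step in the proof of \cite[Theorem~4.3]{FWBH} & In this paper\\
\midrule
Realizing the target on prescribed bond subspaces (Prop.~B.1) & not needed\\
Full Tucker rank case, by removing leaves (Lemma~C.1, Thm.~5.2) & not needed\\
Equality and dimension of four kernels (Prop.~D.2) & one kernel vector (Lemma~\ref{lem:dormant})\\
Alignment of model and target (Prop.~D.3, Cors.~D.4, D.5) & not needed\\
Reduction to full target rank (Lemma~D.6) & not needed\\
Reduction to a rank-deficient core (Lemma~D.7) & one determinant (Lemma~\ref{lem:det})\\
Rank-one perturbation (Lemmas~D.8, D.9) & retained (Lemma~\ref{lem:descent})\\
\bottomrule
\end{tabular}
\caption{The steps of the original proof and what becomes of them. The three lemmas on the right are proved from the definitions.}
\label{tab:comparison}
\end{table}

\medskip
\noindent\textbf{Contributions.}
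\begin{itemize}
\item \textbf{We give a short proof that TTNs have no spurious minimum-norm local minima} (Theorem~\ref{thm:main}). It covers every tree, all dimensions and every realizable target, and it quotes no result beyond elementary linear algebra. The whole proof is Appendix~\ref{app:main}.
\item \textbf{We recover the two companion results from the same lemmas.} Every non-optimal point has an escape path (Corollary~\ref{cor:escape}), and every non-optimal critical point is Tucker-rank-deficient (Theorem~\ref{thm:rank}).
\end{itemize}

The proof can be remembered as follows.

\begin{mdframed}
A minimal subtree that detects the residual has spare capacity on every one of its bonds. At a minimum-norm point, this capacity can be used to lower the loss.
\end{mdframed}

\section{Related Work}
\label{sec:related}

\paragraph{Benign loss landscapes.}
Baldi and Hornik \cite{BH} and Kawaguchi \cite{Kawaguchi} ruled out spurious local minima for shallow and deep linear networks, respectively. Frandsen and Ge \cite{FG} did so for exact Tucker decomposition of third-order tensors with a balancing regularizer. The results for general trees are due to Furman et al.\ \cite{FWBH}, whose proof is the only earlier one we know. They also verified their two main theorems in \textsc{Lean}; the proof given here has not been formalized.

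\paragraph{Descent along unused directions.}
Haeffele and Vidal \cite{HV} use zero slices of the factors to certify global optimality in regularized factorization problems. Frandsen and Ge \cite{FG} add missing directions to a Tucker decomposition by simultaneous rank-one perturbations, and Furman et al.\ construct such perturbations on trees. We take this perturbation from \cite{FWBH}, together with the term \emph{dormant} and the idea of deleting an invisible slice to lower the norm. Lemmas~\ref{lem:dormant} and~\ref{lem:descent} are adaptations of those arguments. The new ingredients are the choice of subtree and Lemma~\ref{lem:det}.

\paragraph{Variations on a block of nodes.}
Varying a connected block of tensors while freezing the others is standard in algorithms for matrix product states. Gleis, Li and von Delft \cite{GLD} decompose the state space of a chain into irreducible $n$-site variations, which cannot be produced on fewer sites. Our minimal subtrees are close in spirit to these. The determinant step is an instance of the classical relation between the rank of a bordered matrix and its Schur complement \cite{Guttman}.

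\section{Tree Tensor Networks}
\label{sec:setup}

We use the undirected description of TTNs from \cite[Appendix~A]{FWBH}. All external modes at a node $v$ are merged into one mode of dimension $n_v$, with $n_v=1$ if there are none. Inner products and norms are Frobenius throughout.

\begin{definition}[Tree tensor network]
Fix a finite tree with nodes $V$ and edges $E$, called \emph{bonds}, and positive integers $n_v$ for $v\in V$ and $r_e$ for $e\in E$. A \emph{parameter point} $\theta=(W_v)_{v\in V}$ assigns to each node a tensor $W_v\in\R^{n_v}\otimes\bigotimes_{e\ni v}\R^{r_e}$. It represents the tensor $T(\theta)\in\bigotimes_v\R^{n_v}$ with entries
\begin{equation}
\label{eq:contraction}
T(\theta)\bigl[(i_v)_{v\in V}\bigr]=\sum_{(\alpha_e)_{e\in E}}\ \prod_{v\in V}W_v\bigl[i_v,(\alpha_e)_{e\ni v}\bigr].
\end{equation}
\end{definition}

The map $T$ is linear in each $W_v$ separately. We fix a \emph{realizable} target $T^*=T(\theta^*)$, and write the \emph{residual} and the \emph{loss} at $\theta$ as
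\[
R=T(\theta)-T^*,\qquad \Loss(\theta)=\tfrac12\|R\|^2 .
\]
The population loss of \cite{FWBH} is a positive constant multiple of $\Loss$.

\paragraph{Cutting a bond factors the tensor.}
Deleting a bond $e=\{u,v\}$ splits the tree into a $u$-side and a $v$-side. For $X\in\bigotimes_w\R^{n_w}$, let $X^{(e)}$ be $X$ written as a matrix, with the indices of the $u$-side as rows and those of the $v$-side as columns. Summing over $\alpha_e$ last in \eqref{eq:contraction} gives
\begin{equation}
\label{eq:cut}
T(\theta)^{(e)}=F_eH_e^\top .
\end{equation}
The \emph{cut factors} $F_e$ and $H_e$ are the contractions of the $u$-side and the $v$-side, and each has $r_e$ columns. In particular, both $T(\theta)^{(e)}$ and $T^{*(e)}$ have rank at most $r_e$. We call $e$ \emph{deficient} at $\theta$ if $F_e$ or $H_e$ has a nonzero kernel.

Let $\mat_eW_u$ be $W_u$ written as a matrix with column index $\alpha_e$. To \emph{multiply $W_u$ by $M$ at $e$}, where $M\in\R^{r_e\times r_e}$, is to replace $\mat_eW_u$ by $(\mat_eW_u)M$. This turns $F_e$ into $F_eM$. The same operation on $W_v$ turns $H_e$ into $H_eM$.

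\section{The Landscape is Benign at Minimum-Norm Points}
\label{sec:benign}

Some condition on the parameters is needed, since a TTN can have spurious local minima even for a realizable target \cite{FG,FWBH}. The condition of \cite{FWBH} is the following.

\begin{definition}[Minimum-norm point]
Put $\|\theta\|^2=\sum_v\|W_v\|^2$. We call $\theta$ \emph{minimum-norm} if no $\theta'$ with $T(\theta')=T(\theta)$ has $\|\theta'\|<\|\theta\|$.
\end{definition}

\begin{mdframed}
\begin{theorem}[{\cite[Theorem~4.3]{FWBH}}]
\label{thm:main}
Let $T^*$ be realizable. If a minimum-norm point $\theta$ is a local minimum of $\Loss$, then $\Loss(\theta)=0$, and so $\theta$ is a global minimum.
\end{theorem}
\end{mdframed}

The proof is in Appendix~\ref{app:main} and is built on the next definition. A \emph{subtree} is a nonempty connected set of nodes, and its bonds are those with both endpoints in the set.

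\begin{definition}[Detecting subtree]
\label{def:detect}
Fix $\theta$, with residual $R$. A subtree $C$ is \emph{detecting} if some parameter point $\phi$ that agrees with $\theta$ outside $C$ has $\langle R,T(\phi)\rangle\neq0$. We call $\phi$ a \emph{witness}. A detecting subtree is \emph{minimal} if it contains no other detecting subtree.
\end{definition}

If $R\neq0$, the whole tree is detecting, so there is a minimal detecting subtree $C$. All bonds of $C$ are deficient (Lemma~\ref{lem:det}). At a minimum-norm point, each of them therefore has a direction that neither endpoint uses (Lemma~\ref{lem:dormant}). These directions give a straight line $\theta+t\delta$ along which the loss falls at order $t^{|C|}$ (Lemma~\ref{lem:descent}).

The minimum-norm hypothesis serves only to supply the unused directions. At an arbitrary point we can create them, one bond at a time, without changing the output.

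\begin{corollary}[cf.\ {\cite[Corollary~4.4]{FWBH}}]
\label{cor:escape}
Every $\theta$ with $\Loss(\theta)>0$ is the start of a polygonal path, with at most $|V|$ segments, along which the loss never increases and ends below $\Loss(\theta)$.
\end{corollary}

We prove this in Appendix~\ref{app:escape}. In \cite{FWBH}, a continuous escape path is obtained from semialgebraic geometry and real geometric invariant theory.

\section{Where Does Descent Occur?}
\label{sec:where}

Lemma~\ref{lem:det} holds at every parameter point, so minimal detecting subtrees also give information about saddle points.

\subsection{Rank Deficiency at Critical Points}

A point has \emph{full Tucker rank} if $\rank(\mat_eW_v)=r_e$ whenever $v$ is an endpoint of the bond $e$. At a critical point no single node is detecting, so a minimal detecting subtree must contain a bond. This gives the second main theorem of \cite{FWBH}.

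\begin{mdframed}
\begin{theorem}[{\cite[Theorem~5.2]{FWBH}}]
\label{thm:rank}
Let $T^*$ be realizable. A critical point of $\Loss$ with positive loss cannot have full Tucker rank.
\end{theorem}
\end{mdframed}

The proof is in Appendix~\ref{app:rank}. The original proof of Theorem~\ref{thm:main} depends on this theorem, whereas ours does not.

\subsection{A Parity Example}

A minimal detecting subtree can be much smaller than the rank-deficient core of \cite{FWBH}. Take a path of $N\ge3$ nodes with all indices in $\{0,1\}$, and let $T^*$ be the indicator of the strings of even weight. It is realized by letting each node be the indicator that its own indices have even sum.

Let $\theta$ have, at every node, the entry $1$ at the all-zero index and $0$ elsewhere. Then $T(\theta)$ is the indicator of the zero string. This point is minimum-norm: any $\theta'$ representing the same tensor satisfies $1=\|T(\theta')\|\le\prod_v\|W'_v\|$, so $\|\theta'\|^2\ge N$ by the AM--GM inequality.

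The residual is $-1$ on the nonzero strings of even weight and $0$ elsewhere. Changing one node yields only tensors supported on strings of weight at most one, so no single node is detecting and $\theta$ is critical. Any two adjacent nodes can produce the indicator of a string of weight two, so they form a detecting subtree. Our descent line thus lowers the loss at order $t^2$. On the other hand, every bond has model rank $1$ and target rank $2$. The rank-deficient core is therefore the whole path, and the perturbation of \cite{FWBH} lowers the loss at order $t^N$.

\section{Conclusion}

The absence of spurious minimum-norm local minima in TTNs rests on one extremal choice and a computation at a single bond. Each hypothesis has a visible role. The tree structure gives the factorization \eqref{eq:cut}. Realizability bounds the rank of the target across a bond, which makes a determinant vanish. Minimum norm turns the resulting kernel vector into a direction available for descent. Since the size of a minimal detecting subtree bounds the order of descent at a minimum-norm point, it may also help in relating the structure of a target to the flatness of its saddles.

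\newpage
\appendix
\part*{Appendix}

\begin{itemize}
\item \textbf{Appendix~\ref{app:main}} proves the main result, Theorem~\ref{thm:main}.
\item \textbf{Appendices~\ref{app:escape} and~\ref{app:rank}} deduce Corollary~\ref{cor:escape} and Theorem~\ref{thm:rank}. The main result does not depend on them.
\end{itemize}

\section{Minimum-Norm Local Minima are Global}
\label{app:main}

\subsection{Dormant Vectors}

A unit vector $\eta\in\R^{r_e}$ is \emph{dormant} at the bond $e=\{u,v\}$ if $(\mat_eW_u)\eta=0$ and $(\mat_eW_v)\eta=0$.

\begin{lemma}
\label{lem:dormant}
At a minimum-norm point, every deficient bond has a dormant vector.
\end{lemma}

\begin{proof}
Let $\eta$ be a unit vector with $F_e\eta=0$ or $H_e\eta=0$. Obtain $\theta_s$ from $\theta$ by multiplying both $W_u$ and $W_v$ by $I-s\eta\eta^\top$ at $e$. The output does not change:
\begin{equation}
\label{eq:shrink}
T(\theta_s)^{(e)}=F_eH_e^\top-(2s-s^2)(F_e\eta)(H_e\eta)^\top=T(\theta)^{(e)} .
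\end{equation}
Also $\|\theta_1\|^2=\|\theta\|^2-\|(\mat_eW_u)\eta\|^2-\|(\mat_eW_v)\eta\|^2$. Since $\theta$ is minimum-norm, both subtracted terms are zero.
\end{proof}

\subsection{Minimal Detecting Subtrees are Deficient}

\begin{lemma}
\label{lem:det}
At any parameter point $\theta$, every bond of a minimal detecting subtree is deficient.
\end{lemma}

\begin{proof}
Let $C$ be a minimal detecting subtree with witness $\phi$, and let $e=\{u,v\}$ be a bond of $C$. Deleting $e$ splits $C$ into subtrees $C_u\ni u$ and $C_v\ni v$, and neither is detecting. Write all tensors as matrices across $e$, dropping the superscript, with cut factorizations $T(\theta)=FH^\top$ and $T(\phi)=AB^\top$.

Let $M$ be any $r_e\times r_e$ matrix. Both $FMH^\top$ and $AMH^\top$ are represented by points that agree with $\theta$ outside $C_u$: keep $\theta$ on the $v$-side, use $\theta$ or $\phi$ on the $u$-side, and multiply the tensor at $u$ by $M$ at $e$. Symmetrically, $FMB^\top$ is represented by a point that agrees with $\theta$ outside $C_v$. So all three matrices are orthogonal to $R$ for every $M$, which means that
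\[
F^\top RH=0,\qquad A^\top RH=0,\qquad F^\top RB=0 .
\]
But $\langle R,AB^\top\rangle\neq0$, so some column $a$ of $A$ and column $b$ of $B$ have $c:=a^\top Rb\neq0$. Append these columns to $F$ and $H$, and set
\[
K=[F\ \ a]^\top\,T(\theta)\,[H\ \ b],\qquad K^*=[F\ \ a]^\top\,T^*\,[H\ \ b].
\]
These are square matrices of size $r_e+1$ and rank at most $r_e$, so both are singular. They differ only in the last entry, because
\[
K-K^*=[F\ \ a]^\top R\,[H\ \ b]=\begin{pmatrix}0&0\\0&c\end{pmatrix}.
\]
Their common upper-left block is $F^\top FH^\top H$. Expanding both determinants along the last row gives
\[
0=\det K-\det K^*=c\,\det(F^\top F)\det(H^\top H).
\]
Hence $F$ or $H$ has a nonzero kernel.
\end{proof}

\subsection{Descent on a Detecting Subtree}

\begin{lemma}
\label{lem:descent}
Suppose that every bond $e$ of a detecting subtree $C$ has a dormant vector $\eta_e$. Then there are a direction $\delta$ and a tensor $U$ such that
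\[
T(\theta+t\delta)=T(\theta)+t^{|C|}U\quad\text{for all }t,\qquad \langle R,U\rangle<0 .
\]
Consequently, $\Loss(\theta+t\delta)$ is strictly decreasing on some interval $[0,t_0]$ with $t_0>0$.
\end{lemma}

\begin{proof}
The quantity $\langle R,T(\phi)\rangle$ is multilinear in the node tensors $\phi_v$, $v\in C$. So there is a witness in which each of them is a tensor product of standard basis vectors. The two vectors that meet on a bond $e$ of $C$ enter \eqref{eq:contraction} only through their inner product, which must be $1$ since $T(\phi)\neq0$. On every bond $e$ of $C$, we may therefore replace both by $\eta_e$ without changing $T(\phi)$. After negating one $\phi_v$ with $v\in C$ if necessary, $U:=T(\phi)$ satisfies $\langle R,U\rangle<0$.

Let $\delta$ equal $\phi$ on $C$ and zero elsewhere. By multilinearity,
\[
T(\theta+t\delta)=\sum_{S\subseteq C}t^{|S|}\,T(\theta^S),
\]
where $\theta^S$ equals $\phi$ on $S$ and $\theta$ elsewhere. If $\varnothing\neq S\neq C$, some bond $e$ of $C$ joins a node of $S$ to a node $w\notin S$. Summing over that bond contracts $W_w$ with the dormant vector $\eta_e$, so $T(\theta^S)=0$. The two remaining terms are $T(\theta)$ and $t^{|C|}U$. Finally,
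\[
\Loss(\theta+t\delta)=\Loss(\theta)+t^{|C|}\langle R,U\rangle+\tfrac12t^{2|C|}\|U\|^2
\]
has negative derivative for all small $t>0$.
\end{proof}

\subsection{Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta$ be minimum-norm with $R\neq0$. Since
\begin{equation}
\label{eq:whole}
\langle R,T(\theta)\rangle-\langle R,T(\theta^*)\rangle=\|R\|^2\neq0,
\end{equation}
the whole tree is detecting, with witness $\theta$ or $\theta^*$. Choose a minimal detecting subtree. Its bonds are deficient by Lemma~\ref{lem:det}, so they have dormant vectors by Lemma~\ref{lem:dormant}. (If the subtree is a single node, there are no bonds to check.) By Lemma~\ref{lem:descent}, $\theta$ is not a local minimum.
\end{proof}

\section{Polygonal Escape Paths}
\label{app:escape}

\begin{proof}[Proof of Corollary~\ref{cor:escape}]
If some deficient bond $e$ has no dormant vector, follow the segment $\theta_s$, $0\le s\le1$, from the proof of Lemma~\ref{lem:dormant}. The output is constant along it by \eqref{eq:shrink}, and $\eta$ is dormant at $e$ when $s=1$. Dormant vectors at other bonds stay dormant, because operations on different modes of a tensor commute. After at most $|E|=|V|-1$ such segments, every deficient bond has a dormant vector. The residual is still nonzero, so a minimal detecting subtree exists by \eqref{eq:whole}. Lemmas~\ref{lem:det} and~\ref{lem:descent} now give a final segment on which the loss strictly decreases.
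\end{proof}

\section{Critical Points of Full Tucker Rank are Global}
\label{app:rank}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $\theta$ be critical with $R\neq0$. If $\phi$ agrees with $\theta$ outside one node $v$, then $\langle R,T(\phi)\rangle$ is the derivative of $\Loss$ as $W_v$ moves in the direction $\phi_v$, and so it is zero. A minimal detecting subtree, which exists by \eqref{eq:whole}, thus contains a bond. By Lemma~\ref{lem:det}, some cut factor has a nonzero kernel.

We pass from this factor to a node tensor as in \cite[Lemma~C.1]{FWBH}. Among the cut factors with nonzero kernel, take one whose side has the fewest nodes. Call it $F_e$, and let $u$ be the endpoint of $e$ on that side. Up to the ordering of indices,
\[
F_e=(I_{n_u}\otimes G_1\otimes\cdots\otimes G_k)\,\mat_eW_u ,
\]
where $G_1,\dots,G_k$ are the cut factors on the far sides of the other $k\ge0$ bonds at $u$. These sides have fewer nodes, so each $G_j$ is injective, and so is the Kronecker product. Hence $\mat_eW_u$ has a nonzero kernel, and its rank is less than $r_e$.
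\end{proof}

\end{document}
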